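# On Throughput Capacity of Shared-Buffer Two-Hop MANETs with Renewal Inter-Meeting Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Under i.i.d. mobility, a two-hop relay mobile ad hoc network (MANET) with $n$ nodes keeps a constant throughput once its shared relay buffer size $B$ is linear in $n$. This paper determines when that rule survives under renewal inter-meeting times. We consider saturated, paired sources, one packet per meeting, and independent stationary renewal meetings. The inter-meeting hazard rate is assumed to be bounded, and at least that of some Pareto law with finite mean. We prove that the relayed throughput is $\Theta(B/(B+\ell_n))$. Here $\ell_n$ solves $\ell=(n-2)\mathbb E\min(A,\ell)$, and $A$ is the time since two given nodes last met, in units of the mean inter-meeting time. Within this class, linear buffers suffice if and only if the inter-meeting time has finite variance. In that case we also find the exact asymptotic throughput for $B=o(n)$. For Pareto times of index $a\in(1,2)$, the buffer needed for constant throughput is of order $n^{1/(a-1)}$. Case studies show that the loss is due to sharing: reserving buffer places for fixed flows restores the linear rule for every law in the class.

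## 1. Introduction

In a MANET, a packet can reach its destination by travelling in the buffer of a moving relay. Grossglauser and Tse [3] showed that this gives each flow a constant throughput, and Neely and Modiano [4] found the exact capacity of cell-partitioned networks. Both works assume unlimited buffers, in which case the throughput is governed by the long-run meeting rates.

Liu, Sheng, Xu, Li and Jiang [1] considered relays whose $B$ buffer places are shared by all flows. For i.i.d. mobility and their two-hop scheme 2HR-$\alpha$, they obtained the relay-buffer blocking probability (RBP) and the throughput capacity in closed form. At $\alpha=1/2$ the relayed throughput is proportional to $B/(n-2+B)$, so a buffer linear in $n$ is necessary and sufficient for constant throughput. They named the inter-meeting time based mobility model as a direction for future work.

Measured inter-meeting times, however, follow a power law over a wide range [7, 8]. This matters for a shared buffer, because packets for an absent destination keep arriving and take places from every other flow. We therefore ask: *how large must a shared relay buffer be when destinations can stay away for a long time?* Mean-value analysis does not settle this. With infinite variance, a packet accepted at a typical instant has infinite mean waiting time [7], yet the throughput is positive. The instants at which the buffer has room are thus far from typical.

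Our contributions, all under the model and hazard rate assumption of Section 2, are as follows.

- We show that the relayed throughput is $\Theta(B/(B+\ell_n))$ for all $B$. The upper bound is uniform in $\alpha$, so tuning $\alpha$ cannot improve the order.
- We deduce that the linear buffer rule holds exactly when the variance is finite. For finite variance and $B=o(n)$, we determine the leading constant.
- For Pareto times of index $a\in(1,2)$, we obtain $\ell_n=\Theta(n^{1/(a-1)})$. We show that when $B=o(\ell_n)$, a bounded number of flows occupy nearly the whole buffer.
- We analyze two buffer management schemes. For the same Pareto times, a per-flow cap $M$ with $\ln^2n\le B/M=o(n)$ has its own scaling law, which we determine. Static reservation is order-optimal for every law in our class.

Section 2 gives the model, and Section 3 relates throughput to the RBP. Section 4 bounds the RBP and states the main results. Section 5 contains the case studies. Sections 6 to 8 provide discussions, related work and conclusions.

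## 2. Preliminaries

**Table 1. Main notations**

| Symbol | Quantity |
|---|---|
| $n$, $N=n-2$ | Number of nodes; number of flows using one relay |
| $B$ | Relay buffer size |
| $\bar F$, $f$, $h$ | Tail, density and hazard rate of the inter-meeting time |
| $p=\alpha/2$, $q=(1-\alpha)/2$ | Probabilities that a meeting is an offer or a service |
| $p_b$, $\theta=1-p_b$ | RBP and its complement |
| $\tau$, $T_c$ | Relayed throughput; throughput capacity |
| $\ell=\ell_n$ | Critical buffer size |

### 2.1 System Models

The number $n$ is even, and the source-destination pairs are $1\leftrightarrow2,\ 3\leftrightarrow4,\dots$, as in [1, Section 5.1]. We write $j'$ for the partner of node $j$. Sources are saturated, so they always have a packet to send.

Each pair of nodes meets at the points of a stationary renewal process on $\mathbb R$, independently of the other pairs. The inter-meeting time $X$ has mean $1$, and a meeting can carry one packet.

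**Assumption 1.** The hazard rate $h=f/\bar F$ satisfies, for some $\kappa\in(0,1)$, $t_0>0$ and $H\ge1$,
$$\frac{1+\kappa}{t_0+t}\le h(t)\le H,\qquad t\ge0 .$$

This covers the exponential and hyperexponential laws. It also covers the Pareto laws
$$\bar F(t)=\Big(1+\frac t{a-1}\Big)^{-a},\qquad a>1,\tag{1}$$
and their versions with an exponential cutoff.

Positive constants $c,C$ depend only on $(\kappa,t_0,H)$, while $c_\alpha,C_\alpha$ may also depend on $\alpha$. Their values may change from line to line. We write $x\wedge y=\min(x,y)$.

### 2.2 Routing Scheme and Buffer Constraint

We use the 2HR-$\alpha$ scheme of [1], with $\alpha\in(0,1)$. At each meeting, a fair coin selects the transmitter. If the receiver is its partner, it delivers a packet directly. Otherwise it acts as follows.

- With probability $\alpha$, it offers one of its own packets. The receiver accepts unless its relay buffer already holds $B$ packets.
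- With probability $1-\alpha$, it delivers a relay packet destined for the receiver, if it has one.

Fix a relay, and label the nodes other than it and its partner by $1,\dots,N$. Each meeting with node $j$ is independently marked as an *offer* with probability $p$, a *service* with probability $q$, or neither. Let $x_j(t)$ be the number of stored packets destined for $j$. This queue is fed by the offers of $j'$ and drained by the services of $j$. Put
$$|x|=\sum_jx_j,\qquad \chi(t)=\mathbf 1\{|x(t)|<B\}.$$

The marked meeting processes are mixing, hence jointly ergodic. Any interval in which every node gives $B$ services and no offers empties the buffer, and such intervals occur infinitely often in both time directions. The queues therefore have a unique stationary ergodic version, which we use throughout. A quantity written without a time argument is evaluated at time $0$.

### 2.3 Basic Definitions

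**RBP.** This is $p_b=\mathbb P(|x|=B)$, and we put $\theta=1-p_b$.

**Relayed throughput.** This is the rate $\tau$ at which one relay carries the packets of one flow.

**Throughput capacity.** In [1], $T_c$ equals the per-flow throughput with saturated sources, and we take this as the definition. Dividing by the $n-1$ meetings a node has per unit time gives
$$T_c=\frac{1/2+N\tau}{n-1}.\tag{2}$$

**Critical buffer size.** Let $A_j(t)$ be the time since the relay last met $j$, and $R_j(t)$ the time until it next does. Both have tail $\bar G(t)=\int_t^\infty\bar F$. Put $m(t)=\int_0^t\bar G=\mathbb E[A_j\wedge t]$. Since $m(t)/t$ decreases from $1$ to $0$, there is a unique $\ell=\ell_n>0$ with
$$\ell=N\,m(\ell).\tag{3}$$

For $t\ge s$, Assumption 1 gives $\bar F(t)\le\bar F(s)\big(\frac{t_0+s}{t_0+t}\big)^{1+\kappa}$. Integrating in $t$ yields $\bar F(s)/\bar G(s)\ge\kappa/(t_0+s)$. Hence, for $1\le s\le t$,
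$$\bar G(t)\le C(s/t)^\kappa\,\bar G(s),\qquad m(t)\le C(t/s)^{1-\kappa}\,m(s).\tag{4}$$
Also $\bar G(t)\ge1-t$, so $m(1)\ge1/2$. It follows that
$$N/2\le\ell\le CN^{1/\kappa}.\tag{5}$$

## 3. Throughput Capacity Analysis

Let $U_j$ count the accepted packets destined for $j$. Its stochastic intensity [13] is
$$p\,h(A_{j'}(t-))\,\chi(t-).\tag{6}$$
By independence, (6) remains valid when we condition on the entire marked processes of any nodes other than $j'$. Note that $\mathbb Eh(A_j)=\int h\bar F=1$.

**Lemma 1.** Let $g_j\in[0,K]$ be a function of the marked processes of $j$ and $j'$, the same function for every $j$. Then
$$\big|\mathbb E[\chi g_j]-\theta\,\mathbb Eg_j\big|\le K\big(\theta N^{-1/3}+2e^{-N^{1/3}}\big).$$

*Proof.* By symmetry, we may replace $g_j$ by its average over one node from each pair. This is an average of $N/2$ i.i.d. terms. By Hoeffding's inequality, it is within $KN^{-1/3}$ of its mean except with probability $2e^{-N^{1/3}}$. ∎

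**Theorem 1.** Under Assumption 1,
$$|\tau-p\theta|\le pH\big(\theta N^{-1/3}+2e^{-N^{1/3}}\big),\qquad \tau\le\min\{pH\theta,\ q,\ qHB/N\}.$$

*Proof.* By (6), $\tau=p\,\mathbb E[\chi h(A_{j'})]$. This gives $\tau\le pH\theta$, and Lemma 1 gives the first inequality. Each queue receives services at rate $q$, so $\tau\le q$. Finally, at most $B$ queues are nonempty, and each is served with intensity at most $qH$. Thus $N\tau\le qHB$. ∎

## 4. Framework for the Blocking Probability

By Theorem 1, it remains to estimate $\theta$. The queue vector is no longer a Markov chain, so we bound $\theta$ from both sides without solving for its distribution.

### 4.1 Backlog Bound

If the buffer rarely has room, then at a typical instant it has accepted little traffic over every past horizon. It then cannot hold $B$ packets. The next lemma makes this precise.

**Lemma 2.** Let $M=B$ and $0<\varepsilon\le q/(16H)$. If $N\varepsilon\,m(M/\varepsilon)\le c_\alpha B$, then $\theta\ge\varepsilon/4$. The same holds for any integer $1\le M\le B$ if offers to a queue of length $M$ are also refused.

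*Proof.* See Appendix A. ∎

### 4.2 Source Exchange and Covering

For the opposite bound, we must show that packets for long-absent destinations really are accepted. The longest absences involve too few flows for a concentration argument. Their sources might conceivably miss the rare instants at which there is room. We rule this out by exchanging sources.

Let $\mathcal J$ contain one node from each pair, and let $\mathcal D$ be the $\sigma$-field generated by the entire marked processes of the nodes in $\mathcal J$. Put $\Lambda=\ln^2N$ and define $L$ by
$$\tfrac N2\,\bar G(3L)=\Lambda.\tag{7}$$
Since $\bar F(t)\ge e^{-Ht}$, we have $L\ge1$ for large $n$.

Divide time into blocks $I_i=(iL,(i+1)L]$. Let $\mathcal K_i$ be the set of nodes in $\mathcal J$ that do not meet the relay during $((i-2)L,(i+1)L]$. Define the weight of block $i$ as
$$v_i=\min_{j\in\mathcal K_i}\mathbb E[U_j(I_i)\mid\mathcal D],$$
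with $v_i=0$ if $\mathcal K_i$ is empty. The weights are identically distributed and at most $B$.

The next two lemmas treat the case where long absences dominate, namely
$$m(3L)<m(\ell)/2.\tag{8}$$

**Lemma 3.** Suppose that (8) holds and $q\ge\max\{B/\ell,\ N/(H\ell)\}$. Then, for $n\ge C$,
$$p\theta\le4\,\mathbb Ev_0/L+B/\ell.$$

*Proof.* See Appendix B. ∎

**Lemma 4.** If (8) holds and $n\ge C$, then $\mathbb Ev_0\le CBL/\ell$.

*Proof.* See Appendix C. ∎

We also use the Chernoff bound [16] in the following form. A sum of independent variables in $[0,b]$ with total mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/(8b)}$.

### 4.3 Derivation of $\tau$ and $T_c$

**Theorem 2 (Main result).** Under Assumption 1, for all $n\ge C_\alpha$ and all $B\ge1$,
$$c_\alpha\,\frac B{B+\ell_n}\ \le\ \tau\ \le\ C\,\frac B{B+\ell_n}.\tag{9}$$
The upper bound holds for all $n\ge C$, uniformly in $\alpha$. Consequently, both for fixed $\alpha$ and after optimization over $\alpha$,
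$$T_c=\Theta\Big(\frac1n+\frac B{B+\ell_n}\Big).$$

*Proof.* For the lower bound, take $\varepsilon=\delta B/(B+\ell)$, so that $B/\varepsilon\ge\ell/\delta$. By (3) and (4),
$$N\varepsilon\,m(B/\varepsilon)\le C\delta^\kappa B.$$
For a small enough $\delta=c_\alpha$, Lemma 2 gives $\theta\ge\varepsilon/4$. By (5), $\theta$ is then at least a negative power of $n$. Theorem 1 therefore gives
$$\tau=(1+o(1))\,p\theta,\tag{10}$$
and the lower bound follows.

For the upper bound, since $\tau\le1$, it suffices to prove $\tau\le CB/\ell$. If $q<B/\ell$ or $q<N/(H\ell)$, this follows from Theorem 1. Otherwise, again by Theorem 1, it suffices to prove $p\theta\le CB/\ell$. When (8) holds, this follows from Lemmas 3 and 4.

Suppose that (8) fails. A packet accepted for $j$ at time $s$ stays for at least $R_j(s)$. By (6) and stationarity,
$$B\ge\mathbb E|x|\ge p\,\mathbb E\Big[\chi\sum_{j\in\mathcal J}h(A_{j'})(R_j\wedge3L)\Big].$$
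The terms of the sum are independent and lie in $[0,3HL]$. Their total mean $Nm(3L)/2$ is at least $3L\Lambda$ by (7), and at least $\ell/4$ because (8) fails. The Chernoff bound gives
$$B\ge p\big(\theta-e^{-\Lambda/(8H)}\big)\ell/8.$$
By (5), $e^{-\Lambda/(8H)}\le1/\ell$ for large $n$. Hence $p\theta\le9B/\ell$. ∎

**Corollary 1.** Fix $\alpha$ and a law satisfying Assumption 1.

1. If $\operatorname{Var}X<\infty$, then $\tau=\Theta(B/(B+n))$. If $\operatorname{Var}X=\infty$, then $T_c\to0$ whenever $B=O(n)$.
2. For the Pareto law (1), $T_c$ stays bounded away from zero if and only if $B=\Omega(\ell_n)$, where
$$\ell_n=\begin{cases}\Theta(n),&a>2,\\ \Theta(n\ln n),&a=2,\\ \Theta(n^{1/(a-1)}),&1<a<2.\end{cases}$$

*Proof.* By (3) and (5), $\ell_n/N=m(\ell_n)\to\mathbb EX^2/2$, whether this is finite or infinite. For (1), we have $\bar G(t)=(1+t/(a-1))^{1-a}$. Thus $m(t)$ is of order $1$, $\ln t$ and $t^{2-a}$ in the three cases. Now solve (3) and apply Theorem 2. ∎

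**Remark 1.** For the Pareto law with $a<3/2$ and $B=O(n)$, we get $\tau=o(1/n)$. All the relays together then carry a vanishing fraction of what direct transmission carries.

**Theorem 3.** Fix $\alpha$ and a law of finite variance satisfying Assumption 1. If $B=o(n)$, then
$$\tau=(1+o(1))\,\frac{qB}{n}\cdot\frac1{1+q(\operatorname{Var}X-1)/2}.$$

**Corollary 2.** Fix $\alpha$ and the Pareto law (1) with $1<a<2$, and let $B=o(\ell_n)$. For every $\delta\in(0,1)$ there is a $k$, independent of $n$ and $B$, with the following property. For large $n$, with probability at least $1-\delta$, the $k$ longest queues together hold at least $(1-\delta)B$ packets.

See Appendix D for both proofs.

**Remark 2.** For exponential $X$, the queue vector is reversible with weights $(p/q)^{|x|}$, and $p_b$ is exactly the saturated RBP of [1, Theorem 2]. The last factor in Theorem 3 is the correction to that case.

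## 5. Case Studies

Corollary 2 suggests limiting the space that one flow can take. We examine two classical ways to do so [11, 12].

### 5.1 Throughput under Capped Sharing

Here an offer is accepted only if the buffer is not full and the flow has fewer than $M$ packets in it.

**Theorem 4.** Fix $\alpha$ and the Pareto law (1) with $1<a<2$. If $\ln^2n\le B/M=o(n)$, then
$$\tau=\Theta\Big(\min\Big\{1,\ M\Big(\frac B{Mn}\Big)^{1/(a-1)}\Big\}\Big).$$

*Proof.* Let $\varepsilon$ be $\delta$ times the minimum displayed above. Then
$$N\varepsilon\,m(M/\varepsilon)=O\big(NM(\varepsilon/M)^{a-1}\big)=O(\delta^{a-1}B).$$
For a small constant $\delta$, Lemma 2 gives $\theta\ge\varepsilon/4$. At most $B/M$ queues are at the cap. Lemma 1 uses only symmetry among the flows, so it still applies, and
$$N\tau\ge p\,\mathbb E\Big[\chi\sum_jh(A_j)\Big]-pH\theta B/M=(1-o(1))\,pN\theta.$$
This proves the lower bound.

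For the upper bound, choose $t^*$ with $\frac N2\bar G(t^*)=4HB/M$, so that $t^*=\Theta((Mn/B)^{1/(a-1)})$. Let $\mathcal K$ be the set of nodes in $\mathcal J$ with no meeting in $(0,t^*]$. At each fixed time, the Chernoff bound gives $\sum_{k\in\mathcal K}h(A_{k'})\ge2HB/M$ except with probability $e^{-B/(2M)}$. Queues at the cap account for at most $HB/M$ of this sum.

At most $B$ packets for $\mathcal K$ are accepted during $(0,t^*]$, since none of them leaves. Hence
$$B\ge p\,t^*\big(\theta-e^{-B/(2M)}\big)HB/M.$$
Thus $\theta=O(M/t^*)$, and the claim follows from $\tau\le\min\{1,pH\theta\}$. ∎

In this range, the best order is obtained with the smallest cap. Even $M=1$ gives only $(B/n)^{1/(a-1)}$, which is $o(B/n)$ when $B=o(n)$.

### 5.2 Throughput under Static Reservation

Let $B'=B\wedge N$. Each relay reserves one place for each of $B'$ fixed flows and refuses all other flows. The bipartite graph joining each relay to the flows it may carry is $N$-regular, so it splits into perfect matchings. We use $B'$ of these matchings, so that every flow has $B'$ relays. Here $\tau$ denotes the rate of a flow averaged over its $N$ possible relays, so that (2) still holds.

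**Theorem 5.** Let $\bar F_s$ be the tail of the sum of a geometric number, with mean $1/s$, of independent copies of $X$. Under Assumption 1, static reservation gives every flow
$$\tau=\frac{B'}N\,pq\int_0^\infty\bar F_p(t)\bar F_q(t)\,dt\ \ge\ \frac{\alpha(1-\alpha)}{2H}\cdot\frac{B'}N.$$
Under any rule that admits and drops packets on the basis of the past, the average of $\tau$ over the flows is at most $qHB'/N$.

*Proof.* For a reserved place, offers and services are independent stationary renewal processes with gap tails $\bar F_p$ and $\bar F_q$. A service delivers a packet exactly when an offer has occurred since the previous service. The time since the last offer has density $p\bar F_p$, and services occur at rate $q$. This gives the formula.

Points marked with probability $s$ have intensity at most $sH$, so $\bar F_s(t)\ge e^{-sHt}$. Together with $p+q=1/2$, this gives the inequality. For the last claim, a relay has at most $B'$ nonempty queues, each served with intensity at most $qH$. ∎

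Reservation is therefore order-optimal among such rules. For $B\le n$, complete sharing loses a factor $\Theta(\ell_n/n)$ in relayed throughput against it.

## 6. Discussions

**Cutoffs.** The constants in Theorem 2 depend on the law only through $(\kappa,t_0,H)$, so the law may vary with $n$. For example, let $\bar F(t)=(1+t/b)^{-a}e^{-t/t_c}$ with $t_c\ge2$ and $b$ chosen to make the mean $1$. For fixed $a\in(1,2)$, (3) gives
$$\ell_n=\Theta\big(\min\{n^{1/(a-1)},\ n\,t_c^{2-a}\}\big).$$
Traces often show $a<1$ together with a cutoff [7, 8]. A fixed law of that form satisfies Assumption 1 and has finite variance, so Theorem 3 gives its throughput for $B=o(n)$.

**Cell models.** Remark 2 of [1] states that the analysis there extends to mobility models with the same steady distribution of locations, including the random walk. This cannot hold for large $n$, as the $n\ln n$ meeting time scale of [5] shows.

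Take independent random walks on a square torus of $\Theta(n)$ cells. A source is within distance $n^{1/4}$ of its destination in a fraction $O(n^{-1/2})$ of the slots. A packet handed to a relay in any other slot waits $\Omega(n\ln n)$ slots on average, by the commute time identity and the Nash-Williams resistance bound. Little's law then gives $T_c=O(n^{-1/2}+B/(n\ln n))$, which vanishes for $B=n$.

**Limitations.** We have not determined the leading constant for complete sharing when the variance is infinite, or for non-exponential laws when $B$ is of order $n$. The model has no interference between meetings, and unsaturated sources are not analyzed. The pairing of flows is used in an essential way in Lemma 3.

## 7. Related Work

The closest work is [1], from which the scheme, the buffer model and the RBP are taken. It was extended to limited source buffers in [2]. Herdtner and Chong [6] showed earlier that bounded buffers preclude constant throughput. Subramanian et al. [9] analyzed sparse networks with finite buffers, and Lee et al. [10] studied how correlated motion affects the scaling of delay tolerant networks.

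Chaintreau et al. [7] used the renewal model to show that two-hop relaying has infinite mean delay when the tail index is below $2$. Our threshold is at the same index, but concerns throughput with finite buffers. Irland [11] and Kamoun and Kleinrock [12] showed that heavily loaded queues can monopolize a shared buffer, and studied caps and partitions. In our setting all flows are statistically identical, and the monopoly arises from long absences. To our knowledge, the law (9) and the exponent $1/(a-1)$ for relay buffers are new.

The proofs use several standard tools: the maximal ergodic inequality [14], the splitting of an exponential component from a distribution [15], and the truncation method of Fuk and Nagaev [17].

## 8. Conclusion

For saturated, paired two-hop MANETs with renewal meetings satisfying Assumption 1, the term $n-2$ in the formula $B/(n-2+B)$ must be replaced, up to constant factors, by the solution $\ell_n$ of (3). This quantity is linear in $n$ exactly when the inter-meeting variance is finite. For Pareto tails of index below $2$ it is polynomially larger, and static reservation removes the resulting loss. The exact constants in the heavy-tailed case remain open.

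## Appendix A. Proof of Lemma 2

**Counting meetings.** Let $\Pi(t)$ and $S(t)$ count the meetings and services of one node in a fixed interval of length $t\ge1$. We first show that
$$\mathbb P(\Pi(t)\le0.9t)\le C\bar G(ct)+Ct^{-2}.\tag{A.1}$$

Let $R$ be the time to the first meeting, let $X_1,X_2,\dots$ be the following gaps, and put $r=\lfloor0.9t\rfloor$ and $\delta=\kappa/80$. The event in (A.1) means $R+X_1+\dots+X_r>t$. It therefore implies one of three events.

- $R>t/20$. This has probability $\bar G(t/20)$.
- Some $X_i$ with $i\le r$ exceeds $\delta t$. This has probability at most $t\bar F(\delta t)\le(2/\delta)\bar G(\delta t/2)$.
- The sum $\sum_{i\le r}(X_i\wedge\delta t)$ exceeds its mean by $t/20$.

By Bennett's inequality [16], a sum of independent variables in $[0,b]$, whose second moments total at most $v$, exceeds its mean by $z$ with probability at most $(ev/(bz))^{z/b}$. Here $\mathbb EX^{1+\kappa/2}\le C$, so we may take $v=Ct^{2-\kappa/2}$. The third event thus has probability at most $(Ct^{-\kappa/2})^{4/\kappa}\le Ct^{-2}$. This proves (A.1).

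A Chernoff bound for the marks now gives
$$\phi(t):=\mathbb P(S(t)<qt/2)\le C\bar G(ct)+Ct^{-2}+e^{-qt/12}.\tag{A.2}$$

**Bounding one queue.** Define the event
$$\mathcal E=\Big\{\int_{-t}^0\chi(s)\,ds\le\varepsilon t\ \text{ for all }t>0\Big\}.$$
The maximal ergodic inequality [14], applied to the stationary nonnegative process $\chi$, states that $\mathbb P(\mathcal E^c)\le\theta/\varepsilon$. Consequently
$$\mathbb E[|x|\mathbf 1_{\mathcal E}]\ge B(1-\theta-\theta/\varepsilon).\tag{A.3}$$

Let $U_j(t)$ and $S_j(t)$ count the acceptances and services of queue $j$ in $(-t,0]$. The queue was empty at some past time, so $x_j=\max_{t\ge0}[U_j(t)-S_j(t)]$. With $Z_{j,k}=(U_j(2^{k+1})-S_j(2^k))_+$, we get, for each integer $k_0\ge0$,
$$x_j\le\max_{0\le t\le2^{k_0}}[U_j(t)-S_j(t)]+\sum_{k\ge k_0}Z_{j,k}.\tag{A.4}$$

Condition on the entire marked process $\Pi_j$ of node $j$. By (6), on $\mathcal E$ the compensator of $U_j$ grows by at most $H\varepsilon t$ over $(-t,0]$. Stop the count when the compensator reaches this value. The time-change theorem [13] then shows that $U_j(t)\mathbf 1_{\mathcal E}$ is stochastically dominated by a Poisson variable of mean $H\varepsilon t$.

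If $P$ is Poisson with mean $\mu\le s/4$, then
$$\mathbb E(P-s)_+\le\mu\,\mathbb P(P+1>s)\le\mu e^{1-s/2}.$$
Let $b_{j,k}=\mathbf 1\{S_j(2^k)<q2^{k-1}\}$. When $b_{j,k}=0$, apply this inequality with $\mu=H\varepsilon2^{k+1}$ and $s=q2^{k-1}$. When $b_{j,k}=1$, use $Z_{j,k}\le U_j(2^{k+1})$. In both cases,
$$\mathbb E[Z_{j,k}\mathbf 1_{\mathcal E}\mid\Pi_j]\le C\varepsilon2^k\big(b_{j,k}+e^{-q2^{k-2}}\big).\tag{A.5}$$

Put $W_j=1+\sum_{k\ge0}2^kb_{j,k}$. Taking $k_0=0$ in (A.4) gives
$$\mathbb E[x_j\mathbf 1_{\mathcal E}\mid\Pi_j]\le C_\alpha\varepsilon W_j.\tag{A.6}$$
For $y\ge1$, we also have
$$\mathbb E[W_j\wedge y]\le1+\sum_k\phi(2^k)(2^k\wedge y)\le C_\alpha m(y).\tag{A.7}$$
To check the last step, insert (A.2). Its last two terms contribute at most $C_\alpha$, and $m(y)\ge1/2$. The terms $2^k\bar G(c2^k)$ with $c2^k\le y$ sum to at most $Cm(y)$. By (4), the terms $y\bar G(c2^k)$ with $c2^k>y$ sum to at most $Cy\bar G(y)\le Cm(y)$.

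**Conclusion.** Since $x_j\le M$, (A.6) and (A.7) give
$$\mathbb E[|x|\mathbf 1_{\mathcal E}]\le C_\alpha N\varepsilon\,m(M/\varepsilon).$$
This is at most $B/2$ if the constant in the lemma is small enough. Then (A.3) gives $\theta+\theta/\varepsilon\ge1/2$, so $\theta\ge\varepsilon/4$. A cap only lowers the intensity (6), so the proof covers that case as well. ∎

## Appendix B. Proof of Lemma 3

By (8), (7) and (4),
$$\ell/2<N\int_{3L}^\ell\bar G\le C\Lambda L^\kappa\ell^{1-\kappa}.$$
Combining this with (5) and the assumption on $q$ gives
$$\frac B{qL}\le\frac\ell L\le C\Lambda^{1/\kappa},\qquad L\ge qL\ge cN\Lambda^{-1/\kappa}.\tag{B.1}$$

Write $\mathcal K=\mathcal K_0$ and $Y=\sum_{k\in\mathcal K}U_k(I_0)$. None of these packets leaves during $I_0$, so $Y\le B$. For fixed $t$, the sum $\sum_{k\in\mathcal J}\mathbf 1\{k\in\mathcal K\}h(A_{k'}(t))$ has independent terms in $[0,H]$ and mean $\Lambda$. By (6) and the Chernoff bound,
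$$\mathbb EY\ge\tfrac12\,pL\Lambda\big(\theta-e^{-\Lambda/(8H)}\big).\tag{B.2}$$

**Step 1: memoryless gaps.** Put $\lambda=H+1/t_0$ and $g(t)=e^{-\lambda t}/(2t_0)$. Assumption 1 gives $f(t)\ge e^{-Ht}/(t_0+t)\ge2g(t)$. We may therefore generate each gap of a node outside $\mathcal J$ as follows.

With probability $\int g$, the gap is *memoryless*, and its length is exponential with rate $\lambda$. Otherwise its length has density proportional to $f-g$. The type is revealed when the gap starts. For both types, the hazard rate is at least $h/2$.

Call $-L,-L+1,-L+2,\dots$ the grid times. For distinct $j,k\in\mathcal J$, let $\sigma_{jk}$ be the first grid time at which both $j'$ and $k'$ are in memoryless gaps. We claim that
$$\mathbb P(\sigma_{jk}>0)\le CL^{-\kappa}.\tag{B.3}$$

Choose $t_1=C$ with $\mathbb E[X\wedge t_1]\ge3/4$. By (A.1), except with probability $CL^{-\kappa}$, a node completes $\lfloor0.9L\rfloor$ gaps within $(-L,0]$. Apply Hoeffding's inequality to these gaps truncated at $t_1$. It follows that, except with probability $CL^{-\kappa}$, the node has age at most $t_1$ for a total time of at least $0.6L$.

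If this holds for both $j'$ and $k'$, their ages are simultaneously at most $t_1$ for a total time of at least $0.2L$. There are then at least $0.2L-2$ grid times in $[-L,-1]$ at which both ages are at most $t_1+1$. Given the past at any such time, both nodes are in memoryless gaps at the next grid time with probability at least $c$. The probability that so many attempts occur and all fail is at most $(1-c)^{0.2L-2}$. This proves (B.3).

**Step 2: the reverse queues are empty.** Let $j\in\mathcal K$, and let $s\le-2L$ be its last meeting before time $L$. Queue $j'$ is fed by $j$, so it has no arrivals in $(s,L]$.

The gap starting at a meeting is independent of the past, meetings have intensity at most $H$, and $\mathbb Ex_{j'}\le B/N$. Therefore
$$\mathbb P\big(j\in\mathcal K,\ x_{j'}(s-)\ge qL/4\big)\le H\,\frac{4B}{NqL}\int_{-\infty}^{-2L}\bar F(L-u)\,du=\frac{4HB}{NqL}\,\bar G(3L).$$

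If instead $x_{j'}(s-)<qL/4$, then $x_{j'}(-2L)\le qL/2$ for large $n$. The queue is then empty at time $-L$ unless $j'$ gives fewer than $qL/2$ services in $(-2L,-L]$. That event has probability $\phi(L)$ and is independent of $\mathcal D$.

Let $\mathcal G$ be the event that all of the following hold:

- $|\mathcal K|\le2\Lambda$;
- $x_{j'}(-L)=0$ for every $j\in\mathcal K$;
- $\sigma_{jk}\le0$ for all distinct $j,k\in\mathcal K$.

The variable $|\mathcal K|$ is binomial with mean $\Lambda$, and each $\sigma_{jk}$ is independent of $\mathcal D$. By (B.1), (B.3) and (A.2), for $n\ge C$,
$$\mathbb P(\mathcal G^c)\le e^{-\Lambda/3}+\Lambda\Big(\frac{4HB}{NqL}+\phi(L)\Big)+C\Lambda^2L^{-\kappa}\le N^{-\kappa/2}.$$

**Step 3: the exchange.** For distinct $j,k\in\mathcal J$, define
$$E_{jk}=\{j,k\in\mathcal K,\ \sigma_{jk}\le0,\ x_{j'}(-L)=x_{k'}(-L)=0\}.$$
Condition on $\mathcal D$ and on the history, including gap types, up to the stopping time $\sigma_{jk}$. This determines whether $E_{jk}$ occurs. The future marked processes of $j'$ and $k'$ are conditionally i.i.d. and independent of the other nodes. Exchanging them therefore preserves the conditional law.

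On $E_{jk}$, consider the effect of this exchange during $(\sigma_{jk},L]$. Queues $j'$ and $k'$ stay empty, so the services of $j'$ and $k'$ have no effect. Queues $j$ and $k$ receive no service, so they affect the buffer only through $x_j+x_k$. This sum is driven by the union of the two offer processes, which is unchanged. Thus the exchange simply swaps $U_j(I_0)$ and $U_k(I_0)$, and
$$\mathbb E[U_k(I_0)\mathbf 1_{E_{jk}}\mid\mathcal D]=\mathbb E[U_j(I_0)\mathbf 1_{E_{jk}}\mid\mathcal D].$$

Take for $j$ a $\mathcal D$-measurable minimizer in the definition of $v_0$. We obtain $\mathbb E[U_k(I_0)\mathbf 1_{\mathcal G}\mid\mathcal D]\le v_0$ for every $k\in\mathcal K$, the case $k=j$ being immediate. Hence
$$\mathbb EY\le2\Lambda\,\mathbb Ev_0+BN^{-\kappa/2}.$$
Together with (B.2), this gives
$$p\theta\le\frac{4\,\mathbb Ev_0}L+\frac{2BN^{-\kappa/2}}{L\Lambda}+e^{-\Lambda/(8H)}.$$
By (B.1) and (5), the last two terms total at most $B/\ell$ for $n\ge C$. ∎

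## Appendix C. Proof of Lemma 4

For $j\in\mathcal J$, put $d_j(i)=(\lfloor A_j(iL)/L\rfloor-2)_+$. Then $j\in\mathcal K_{i-r}$ for $1\le r\le d_j(i)$. All packets accepted for $j$ in these blocks are still stored at time $iL$. Taking expectations given $\mathcal D$, we obtain, almost surely for every $i$,
$$\sum_{j\in\mathcal J}\ \sum_{r=1}^{d_j(i)}v_{i-r}\le B.\tag{C.1}$$

**A backward walk.** From position $i$, choose $j$ uniformly in $\mathcal J$, independently of everything else, and move to $i-d_j(i)$. Make $N/2$ such steps. By (C.1), given $\mathcal D$, the expected total weight of the blocks passed is at most $B$.

Let $\Delta$ be the distance travelled. Each of the first $\lfloor N/4\rfloor$ steps chooses a previously unused node with conditional probability at least $1/2$. The current position depends only on earlier choices and on the processes of the used nodes. So, given these, the step made with an unused node is at least $r\ge1$ with probability $g_r=\bar G((r+2)L)$.

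For an integer $y\ge1$, put $\psi(y)=\frac Ny\sum_{r=1}^yg_r$. The inequality $1-e^{-z}\ge(z\wedge1)/2$ gives
$$\mathbb P(\Delta<y)\le e\,\mathbb Ee^{-\Delta/y}\le e\Big(1-\frac{\psi(y)}{4N}\Big)^{\lfloor N/4\rfloor}\le e^{1-c\psi(y)}.$$

Let $y^*$ be the power of two in $[\ell/L,2\ell/L)$. By (8),
$$\psi(y^*)\ge\frac N{y^*L}\int_{3L}^\ell\bar G\ge\frac14.$$
By (4), $g_r\le C(y/r)^\kappa g_y$ for $r\ge y$. Hence, for $y\le y^*$,
$$\sum_{r\le y^*}g_r\le C(y^*/y)^{1-\kappa}\sum_{r\le y}g_r.$$
It follows that $\psi(y)\ge c(y^*/y)^\kappa$, and so
$$\mathbb P(\Delta<y)\le e^{1-c(y^*/y)^\kappa}.\tag{C.2}$$

**A dyadic covering.** Split the blocks $0,\dots,y^*-1$ dyadically. Give each dyadic interval its own independent walk, started at its right end. Call the interval *crossed* if its walk passes all of its blocks.

Every block either lies in a maximal crossed interval or is itself uncrossed. A maximal crossed interval is either the whole range or has an uncrossed parent. We bound the three contributions to the total weight.

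- The whole range contributes expected weight at most $B$ on the event that it is crossed.
- Given $\mathcal D$, the walks of a child and its parent are independent. So a child whose parent has length $y$ contributes expected weight at most $B\,\mathbb P(\Delta<y)$ on the event that it is crossed and its parent is not.
- A single block contributes expected weight at most $B\,\mathbb P(\Delta<1)$ on the event that it is uncrossed, because $v_i\le B$.

Summing and using (C.2),
$$y^*\,\mathbb Ev_0\le B\Big(1+2\sum_{y=1,2,4,\dots,y^*}\frac{y^*}y\,\mathbb P(\Delta<y)\Big)\le CB.$$
Since $y^*\ge\ell/L$, the lemma follows. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** By Corollary 1 and (10), $\theta=\Theta(B/n)\to0$. Let $w_j$ be the time from $0$ to the next service of $j$. It consists of $R_j$ and a geometric number of further gaps, so its mean is
$$\bar w=\frac{\mathbb EX^2}2+\frac1q-1=\frac1q+\frac{\operatorname{Var}X-1}2.$$

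Fix $k_0$ and put $t^*=2^{k_0}$. Let $y_j$ count the packets accepted for $j$ in $(-t^*,0]$ after which $j$ has given no service by time $0$. By (6), stationarity and Lemma 1,
$$\mathbb Ey_j=p\,\mathbb E[\chi\,h(A_{j'})(w_j\wedge t^*)]=p\theta\big(\mathbb E[w_j\wedge t^*]+o(1)\big).$$
Since $\sum_jy_j\le B$, letting $n\to\infty$ and then $k_0\to\infty$ gives $\limsup Np\theta\bar w/B\le1$.

For the reverse inequality, distinguish the cases $S_j(t)=0$ and $S_j(t)\ge1$ to get
$$\max_{0\le t\le t^*}[U_j(t)-S_j(t)]\le y_j+(U_j(t^*)-1)_+.$$
Fix $\delta\in(0,1)$ and use the event $\mathcal E$ of Appendix A with $\varepsilon=\theta/\delta\to0$. By the Poisson domination,
$$\mathbb E[(U_j(t^*)-1)_+\mathbf 1_{\mathcal E}]\le(H\varepsilon t^*)^2/2=o(\theta).$$

Finite variance means $\int_0^\infty\bar G<\infty$. So (A.2) and (A.5) give $\sum_{k\ge k_0}\mathbb E[Z_{j,k}\mathbf 1_{\mathcal E}]\le\varepsilon\,\eta(k_0)$, where $\eta(k_0)$ does not depend on $n$ and tends to $0$. By (A.3) and (A.4),
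$$B(1-\theta-\delta)\le N\theta\big(p\bar w+o(1)+\eta(k_0)/\delta\big).$$
Let $n\to\infty$, then $k_0\to\infty$, and then $\delta\to0$. This gives $Np\theta\bar w/B\to1$, and (10) completes the proof. ∎

**Proof of Corollary 2.** In this proof, constants may also depend on $a$. By Theorem 2 and (10), $\theta\le C_\alpha B/\ell\to0$. Take $\varepsilon=4\theta/\delta$, so that $\mathbb P(\mathcal E^c)\le\delta/4$.

For a fixed $s\in(0,1)$, call queue $j$ *slow* if $W_j>s\ell$. For large $n$, we have $Nm(s\ell)\le Cs^{2-a}\ell$. By (A.6) and (A.7),
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{j\text{ not slow}}x_j\Big]\le C_\alpha s^{2-a}B/\delta,\qquad \mathbb E\,\#\{j\text{ slow}\}\le C_\alpha s^{1-a}.$$
Choose $s$ so that the first bound is at most $\delta^2B/4$. Then choose $k$ so that the second is at most $\delta k/4$.

By Markov's inequality, except with probability $3\delta/4+\theta$, the buffer is full, at most $k$ queues are slow, and the other queues hold at most $\delta B$ packets in total. ∎

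## References

[1] J. Liu, M. Sheng, Y. Xu, J. Li, X. Jiang, On throughput capacity for a class of buffer-limited MANETs, arXiv:1509.06916.

[2] J. Liu, Y. Xu, Y. Shen, X. Jiang, T. Taleb, On performance modeling for MANETs under general limited buffer constraint, arXiv:1609.02252.

[3] M. Grossglauser, D. Tse, Mobility increases the capacity of ad hoc wireless networks, IEEE/ACM Trans. Netw. 10 (2002).

[4] M. J. Neely, E. Modiano, Capacity and delay tradeoffs for ad hoc mobile networks, IEEE Trans. Inf. Theory 51 (2005).

[5] A. El Gamal, J. Mammen, B. Prabhakar, D. Shah, Optimal throughput-delay scaling in wireless networks, Part I: The fluid model, IEEE Trans. Inf. Theory 52 (2006).

[6] J. D. Herdtner, E. K. P. Chong, Throughput-storage tradeoff in ad hoc networks, in: Proc. IEEE INFOCOM, 2005.

[7] A. Chaintreau, P. Hui, J. Crowcroft, C. Diot, R. Gass, J. Scott, Impact of human mobility on the design of opportunistic forwarding algorithms, in: Proc. IEEE INFOCOM, 2006.

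[8] T. Karagiannis, J.-Y. Le Boudec, M. Vojnović, Power law and exponential decay of inter contact times between mobile devices, in: Proc. ACM MobiCom, 2007.

[9] R. Subramanian, B. N. Vellambi, F. Fekri, A generalized framework for throughput analysis in sparse mobile networks, in: Proc. WiOpt, 2009.

[10] U. Lee, S. Y. Oh, K.-W. Lee, M. Gerla, Scaling properties of delay tolerant networks with correlated motion patterns, in: Proc. ACM CHANTS, 2009.

[11] M. Irland, Buffer management in a packet switch, IEEE Trans. Commun. 26 (1978).

[12] F. Kamoun, L. Kleinrock, Analysis of shared finite storage in a computer network node environment under general traffic conditions, IEEE Trans. Commun. 28 (1980).

[13] P. Brémaud, Point Processes and Queues: Martingale Dynamics, Springer, 1981.

[14] U. Krengel, Ergodic Theorems, de Gruyter, 1985.

[15] T. Lindvall, Lectures on the Coupling Method, Wiley, 1992.

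[16] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[17] D. Kh. Fuk, S. V. Nagaev, Probability inequalities for sums of independent random variables, Theory Probab. Appl. 16 (1971).
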